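\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cprod}{\mathbin{\square}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Lifting subset partition graphs with few copies of each symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $G$ be a $d$-dimensional subset partition graph on $n>d$ symbols with the singleton property and maximum degree $\Delta$. Hähnle showed that after every symbol is replaced by $r\geq 16\mathrm{e}\Delta$ copies, $G$ can be subdivided so as to satisfy strong adjacency and end-point count. We prove that for every $r\geq 6$ this is possible if and only if $\Delta\leq r\min\{d,n-d\}$. The same criterion holds for $r\geq 3$ when $n\geq 10^6$, and it fails for $r=2$.

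We also show that if new symbols may be appended to the sets in place of replication, then $O(\log n)$ new symbols suffice whenever $\Delta\leq\min\{d,n-d\}$.
\end{abstract}

\section{Introduction}

The polynomial Hirsch conjecture asks for a bound on the diameter of a $d$-dimensional polyhedron with $n$ facets that is polynomial in $n$ and $d$. Kalai and Kleitman~\cite{KK} proved a quasi-polynomial bound, and Santos~\cite{San12} refuted the bound $n-d$ for polytopes. The argument of~\cite{KK} uses little geometry and survives in purely combinatorial models of polyhedra~\cite{EHRR}. In order to compare such models, Kim~\cite{Kim} introduced the following framework.

\begin{definition}
Let $S$ be a set of $n$ \emph{symbols} and let $\cA\subseteq\binom{S}{d}$. A \emph{$d$-dimensional subset partition graph} (SPG) of $\cA$ is a connected simple graph $G$ whose vertices are the blocks of a partition of $\cA$.
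\end{definition}

The model is a simple polyhedron, each vertex of which is labelled by the $d$ facets that contain it. We assume $1\leq d\leq n-1$ throughout. All our SPGs have the \emph{singleton property}, meaning that each block consists of one set, so we regard $\cA$ as the vertex set and write $G=(\cA,E)$. In this setting, $G$ satisfies
\begin{itemize}
\item \emph{strong adjacency}, if $A,B\in\cA$ are adjacent exactly when $|A\cap B|=d-1$;
\item \emph{end-point count}, if no $(d-1)$-set lies in more than two members of $\cA$;
\item \emph{dimension reduction}, if for each $F\subseteq S$ the members of $\cA$ containing $F$ induce a connected or empty subgraph.
\end{itemize}
Hähnle~\cite{Hae} found a way to impose the first two properties on any such graph. We give the outcome of his construction a name.

\begin{definition}
An \emph{$r$-fold lift} of a singleton SPG $G=(\cA,E)$ is an $rd$-dimensional singleton SPG $G'$ on the symbol set $S\times[r]$ such that $G'$ is a subdivision of $G$, the vertex corresponding to $A\in\cA$ is $A\times[r]$, and $G'$ satisfies strong adjacency and end-point count.
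\end{definition}

The main theorem of~\cite{Hae} says that an $r$-fold lift exists if $r\geq\lceil16\mathrm{e}\Delta\rceil$, where $\Delta$ is the maximum degree of $G$. We know of no later improvement for general $G$. Two copies of each symbol have been enough for specially chosen templates: Santos doubled a Hamiltonian path in a polytope~\cite[Theorem~4.4]{Kim}, and Bogart and Kim~\cite{BK} doubled and modified the layer families of~\cite{EHRR}, obtaining non-singleton SPGs of almost quadratic diameter with all three properties.

A singleton SPG with strong adjacency is a connected induced subgraph of a Johnson graph. Such subgraphs were studied by Naimi and Shaw~\cite{NS}. Santos~\cite{San13} related long induced paths to the diameter of simplicial complexes, and Glock, Parczyk, Rathke and Szabó~\cite{GPRS} determined their maximum length for fixed $d$ and large $n$. In these problems the sets may be chosen freely. In a lift, both the graph and the sets at its branch vertices are prescribed.

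This paper has two main results. Put $m=\min\{d,n-d\}$. Theorem~\ref{thm:main} states that if $r\geq6$, or if $r\geq3$ and $n\geq10^6$, then
\[
G\text{ has an $r$-fold lift}\quad\Longleftrightarrow\quad\Delta\leq rm .
\]
Thus the multiplier $\lceil16\mathrm{e}\Delta\rceil$ can always be replaced by $\max\{6,\lceil\Delta/m\rceil\}$. For $n\geq 10^6$ the $6$ can be lowered to $3$, and for $m\geq2$ it cannot be lowered to $2$. For example, a $d$-regular SPG on $2d$ symbols has a lift of dimension $6d$, where~\cite{Hae} gives dimension about $43d^2$. Theorem~\ref{thm:additive} then shows that the cost becomes additive if we append new symbols to the sets instead of replicating the old ones. When $\Delta\leq m$, it is $O(\log n)$. Neither result preserves dimension reduction, and we show at the end that no general lifting theorem can.

The picture of $S\times[r]$ as $r$ rows and the use of the Local Lemma come from~\cite{Hae}. Our randomized arguments also use Valiant's idea of routing through a random intermediate destination~\cite{Val}.

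\section{Finding lifts under the necessary degree condition}

For sets of equal size let $\dist(X,Y)=|X\setminus Y|$. This is the distance in the Johnson graph $J(n,k)$, whose vertices are the $k$-subsets of an $n$-set. The distance between two families is the least distance between their members. We write $X+x$ and $X-x$ for adding and removing an element, and $\cprod$ for the Cartesian product of graphs. A \emph{half-edge} of $G$ is a pair $h=(A,e)$, where $A$ is an end of the edge $e$.

Three $k$-sets with a common $(k-1)$-subset form a triangle. Hence a connected triangle-free induced subgraph of a Johnson graph satisfies both strong adjacency and end-point count. For $r\geq2$, the sets $A\times[r]$ are pairwise non-adjacent, so every subdivision of $G$ in $J(rn,rd)$ with these branch vertices is triangle-free. An $r$-fold lift is then just an induced subdivision with these branch vertices. This description is invariant under complementing all sets, which exchanges $d$ and $n-d$.

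We first record two obstructions.

\begin{lemma}\label{lem:necessary}
If $G$ has an $r$-fold lift with $r\geq2$, then $\Delta\leq rm$. For all $n,d$ with $m\geq2$, there is a singleton SPG which is a path and has neither a $1$-fold nor a $2$-fold lift.
\end{lemma}

\begin{proof}
The neighbors of $A\times[r]$ in a lift are pairwise non-adjacent. So they omit different elements of $A\times[r]$ and add different elements of $(S\setminus A)\times[r]$. There are at most $rm$ of them.

For the second claim, arrange all $d$-subsets of $S$ in a path that begins with sets $A,B$ at distance $2$. A $1$-fold lift has no spare set with which to subdivide the edge $AB$. In a $2$-fold lift, the neighbor of $A\times[2]$ is a subdivision vertex $X=(A\times[2])-(a,i)+(b,j)$ on the edge $AB$. But $X$ is also adjacent to the branch vertex $(A-a+b)\times[2]$, which is not an end of that edge.
\end{proof}

Most of this section is spent on the converse.

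\begin{lemma}\label{lem:sufficient}
Suppose that $2\leq d\leq n-d$ and $\Delta\leq rd$. Then $G$ has an $r$-fold lift if
\begin{enumerate}[(a)]
\item $r\geq6$, or
\item $r\in\{3,4,5\}$ and $n\geq10^6$.
\end{enumerate}
\end{lemma}

We need two general tools. The first allows us to construct connected sets rather than induced paths.

\begin{lemma}[Linking Lemma]\label{lem:link}
In a Johnson graph, suppose we are given \emph{terminals} $T_A$, $A\in\cA$, at pairwise distance at least $2$, and for every half-edge $h=(A,e)$ a neighbor $p_h$ of $T_A$, called its \emph{port}. Suppose that every edge $e$ has a connected set $W_e$ of vertices that contains both its ports, such that
\begin{enumerate}[\upshape(L1)]
\item $\dist(W_e,W_f)\geq2$ for all $f\neq e$;
\item if $X\in W_e$ and $\dist(X,T_B)\leq1$, then $B$ is an end of $e$ and $X=p_{(B,e)}$.
\end{enumerate}
Then the Johnson graph contains a triangle-free induced subdivision of $G$ with branch vertices $T_A$.
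\end{lemma}

\begin{proof}
Join the two ports of $e$ by a path that is shortest within $W_e$, and hence induced. By (L1), different paths are disjoint and have no edges between them. By (L2), they avoid the terminals and are joined to them only by the edges $T_Ap_{(A,e)}$. Every edge of $G$ is subdivided at least once, so there are no triangles.
\end{proof}

\begin{lemma}[Detour Lemma]\label{lem:detour}
Let $H$ be a Cartesian product of Johnson graphs, each with at least three vertices, and let $I$ be an independent set in $H$. Any two vertices of $H$ are joined by a path with no interior vertex in $I$.
\end{lemma}

\begin{proof}
Since $H$ is connected, it suffices to connect any two neighbors $u,v$ of a vertex $x\in I$ within $H-I$. No neighbor of $x$ is in $I$. The neighborhood of a vertex of $J(n,k)$ is the connected graph $K_k\cprod K_{n-k}$, which settles the case where $u$ and $v$ differ from $x$ in the same coordinate.

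Otherwise, let $u'$ be a common neighbor of $x$ and $u$. It exists because the neighborhood just described has at least two vertices, and it differs from $x$ in the same coordinate as $u$. Obtain $w$ and $w'$ from $v$ by giving this coordinate its value in $u$ and in $u'$, respectively. Then $w$ and $w'$ are adjacent, so one of the paths $u,w,v$ and $u,u',w',v$ avoids $I$.
\end{proof}

Until Lemma~\ref{lem:sufficient} is proved, we assume $S=[n]$, $2\leq d\leq n-d$, $r\geq3$ and $\Delta\leq rd$, and we write $K=\binom nd$ and $T_A=A\times[r]$. If $A$ has degree $rd$, then every element of $T_A$ must be omitted by exactly one port. The next lemma tells us which element to insert in exchange.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
There are injections $\varphi_A\colon A\to S\setminus A$, one for each $A\in\binom Sd$, such that the vertices
\[
\lambda(A,a)=\bigl(A-a,\;A+\varphi_A(a)\bigr),\qquad a\in A\in\tbinom Sd,
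\]
of $J(n,d-1)\cprod J(n,d+1)$ are all distinct, and each is adjacent to at most $8$ of the others.
\end{lemma}

\begin{proof}
Let $\sigma(X)$ be the sum of the elements of $X$, and let $\rk_X(x)=|\{y\in X:y\leq x\}|$. For $a\in A$ and $b\notin A$ put
\[
\psi(A,a,b)=\sigma(A)-\rk_A(a)+\rk_{S\setminus A}(b).
\]
Let $\varphi_A(a)$ be the unique $b$ with $\psi(A,a,b)\equiv0\pmod{n-d}$. This map is injective because $d\leq n-d$.

Set $P=A-a$ and $Q=A+b$. Then $\rk_A(a)=a+1-\rk_{S\setminus P}(a)$ and $\rk_{S\setminus A}(b)=b+1-\rk_Q(b)$. Writing $[\,\cdot\,]$ for the indicator of an inequality, we get
\begin{align}
\psi(A,a,b)&=\sigma(P)-1+\rk_{S\setminus P}(a)+\rk_{S\setminus P}(b)-[a<b]\label{eq:P}\\
&=\sigma(Q)+1-\rk_Q(a)-\rk_Q(b)+[b<a].\label{eq:Q}
\end{align}
The pair $(P,Q)$ can arise only as $\lambda(P+a,a)$ or as $\lambda(P+b,b)$. By~\eqref{eq:P}, the numbers $\psi(P+a,a,b)$ and $\psi(P+b,b,a)$ differ by $1$. As $n-d\geq2$, they are not both divisible by $n-d$. So $\lambda$ is injective.

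Represent the value $(P,Q)=\lambda(A,a)$ by the arc $a\to\varphi_A(a)$, whose ends form $Q\setminus P$. Two values are adjacent only if they have the same $P$ or the same $Q$, and their arcs share an end.

Fix $P$. Every $a\notin P$ has one outgoing arc. For fixed $b$, the function $a\mapsto\rk_{S\setminus P}(a)-[a<b]$ is strictly increasing with values in $\{0,\dots,n-d+1\}$, so it takes each residue modulo $n-d$ at most twice. By~\eqref{eq:P}, at most two arcs enter $b$. Every element therefore lies on at most three arcs, and every arc meets at most four others.

Now fix $Q$. At most one arc enters $b\in Q$, since $\varphi_{Q-b}$ is injective. For fixed $a$, the function $b\mapsto\rk_Q(b)-[b<a]$ is strictly increasing with values in $\{0,\dots,d+1\}$, so by~\eqref{eq:Q} at most two arcs leave $a$. Again every arc meets at most four others.
\end{proof}

Note that $\lambda(A,a)$ and $\lambda(A,a')$ differ in both coordinates when $a\neq a'$.

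For $X\subseteq S\times[r]$ let $X_i=\{x:(x,i)\in X\}$ be its $i$-th \emph{row}, with indices modulo $r$. Call $X$ \emph{balanced} if all its rows have size $d$. Let $L_i$ be the family of sets in which row $i$ has size $d-1$, row $i+1$ has size $d+1$, and all other rows have size $d$. Within one $L_i$, and among balanced sets, the distance is the sum of the distances between corresponding rows. For $i\neq j$ we have
\begin{equation}\label{eq:layers}
\dist(L_i,L_j)\geq2 .
\end{equation}
Indeed, $X\in L_i$ has more elements than $Y\in L_j$ in row $i+1$ and in row $j$, and it has two more if these rows coincide. Comparing row sizes also shows that $X\in L_i$ is adjacent to a balanced set $Z$ exactly when
\begin{equation}\label{eq:balanced}
X_i\subset Z_i,\qquad X_{i+1}\supset Z_{i+1},\qquad X_j=Z_j\ \text{ for all other }j.
\end{equation}

Assign distinct pairs $(a,i)\in A\times[r]$ to the half-edges at $A$. A half-edge $h$ that receives $(a,i)$ has \emph{color} $i$ and port
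\[
p_h=T_A-(a,i)+(\varphi_A(a),i+1)\in L_i .
\]
Rows $i$ and $i+1$ of $p_h$ form the pair $\lambda(A,a)$, and all other rows equal $A$.

Both parts of Lemma~\ref{lem:sufficient} follow the same plan. Each edge $e$ gets a balanced \emph{midpoint} $M_e$. Each half-edge $h=(A,e)$ of color $i$ gets a \emph{route} $R_h$, which is a walk in $L_i$ from $p_h$ to a neighbor $g_h$ of $M_e$ and consists of two \emph{legs}. The set $W_e$ consists of $M_e$ and the two routes of $e$. By~\eqref{eq:layers}, two routes can violate (L1) only if they have the same color.

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}(a)]
Identify $\binom Sd$ with the cyclic group of order $K$ in any way. For an edge $e$ with ends $A,B$, taken in either order, let $C$ be the set for which $A,B,C$ sum to zero in this group. The triples $(A,B,C)$ of different edges differ in at least two positions. Let the first six rows of $M_e$ be $A,B,C,A,B,C$, and let any further rows be $A$. Then $M_e$ differs in at least two rows from every other midpoint and from every terminal.

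Fix a color $i$. Call rows $i,i+1,i+2$ of a set its \emph{front} and the remaining rows its \emph{back}. We make two observations.

First, the fronts $(\lambda(A,a),A)$ of the ports of color $i$ have pairwise distance at least $2$. For two ports at the same $A$, both coordinates of $\lambda$ differ. For ports at different sets, the last row differs and so does the value of $\lambda$. Let $I$ be the independent set formed by these fronts.

Second, since $r\geq6$, the back includes at least one row from each of $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. So the backs of the midpoints have pairwise distance at least $2$, and none of them has all rows equal. Let $I'$ be the independent set formed by these backs.

Let $h=(A,e)$ have color $i$. Choose a neighbor $g_h\in L_i$ of $M_e$ whose front is not in $I$. This is possible because two such neighbors that omit the same element and add different ones have adjacent fronts. On the first leg of $R_h$, keep the front of $p_h$ and move the back from $(A,\dots,A)$ to the back of $M_e$, with no interior vertex in $I'$. On the second leg, keep this back and move the front to that of $g_h$, with no interior vertex in $I$. Both legs exist by the Detour Lemma. For $r=6$ and $i=1$ the picture is as follows.
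\[
\begin{array}{r|ccc|ccc}
&\multicolumn{3}{c|}{\text{front}}&\multicolumn{3}{c}{\text{back}}\\\hline
T_A&A&A&A&A&A&A\\
p_h&A-a&A+\varphi_A(a)&A&A&A&A\\
\text{end of the first leg}&A-a&A+\varphi_A(a)&A&A&B&C\\
g_h&A-x&B+y&C&A&B&C\\
M_e&A&B&C&A&B&C
\end{array}
\]
The only member of $I$ that occurs as a front on $R_h$ is the front of $p_h$, and the only member of $I'$ that occurs as a back is the back of $M_e$.

To check (L1), let $X\in R_h$ and $f\neq e$. The backs of $X$ and $M_f$ differ, so these sets are not adjacent by~\eqref{eq:balanced}. Let $Y$ lie on a route of $f$ of color $i$. If $X$ and $Y$ are both on first legs, their fronts have distance at least $2$. If both are on second legs, the same is true of their backs. In the remaining case they differ both in the front and in the back. So $\dist(X,Y)\geq2$.

To check (L2), suppose that $X\in R_h$ is adjacent to a terminal $T_{A'}$. By~\eqref{eq:balanced}, row $i+2$ and all rows in the back of $X$ equal $A'$. Thus the back is not in $I'$, and $X$ lies on the first leg. There row $i+2$ equals $A$, whence $A'=A$ and $X=p_h$. The Linking Lemma now gives the lift.
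\end{proof}

With only three rows there is no back in which to record the edge, and we choose the midpoints at random instead. A \emph{random geodesic} $\gamma_X$ from a vertex $X$ of $J(n,k)$ is obtained by choosing a uniformly random vertex and then a uniformly random shortest path from $X$ to it. We identify the path with its vertex set, which has at most $k+1$ elements.

\begin{lemma}\label{lem:geodesic}
\begin{enumerate}[(a)]
\item For every vertex $Y$ of any Johnson graph $J(n,k)$, we have $\sum_X\Pr[Y\in\gamma_X]\leq k+1$.
\item If $2\leq d\leq n-d$ and $X\neq Y$ are vertices of $J(n,d)$, then $\Pr[Y\in\gamma_X]\leq\frac1{d(n-d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition is invariant under permutations of the symbols. So the sum in (a) does not depend on $Y$, and its total over all $Y$ is at most $(k+1)\binom nk$.

For (b), let $j=\dist(X,Y)$. By symmetry, the $\binom dj\binom{n-d}j$ vertices at distance $j$ from $X$ are equally likely to lie on $\gamma_X$, and at most one of them does. If $j<d$, there are at least $d(n-d)$ of them. If $j=d$, then $Y$ can only be the last vertex, which has probability $1/\binom nd\leq1/(d(n-d))$.
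\end{proof}

Now let $3\leq r\leq5$ and $n\geq10^6$. Make the following choices independently for each edge $e$. Let $M_e$ be a uniformly random balanced set. For a half-edge $h=(A,e)$ with assigned pair $(a,i)$, let $g_h$ be a uniformly random neighbor of $M_e$ in $L_i$. The rows of $g_h$ are then independent and uniformly distributed. Denote row $i+2$ of $g_h$ by $Z_h$. Given $g_h$, choose independently and uniformly
\begin{itemize}
\item a shortest path $\alpha_h$ in $J(n,d)$ from $A$ to $Z_h$, and
\item a shortest path $\beta_h$ in $J(n,d+1)$ from $A+\varphi_A(a)$ to row $i+1$ of $g_h$.
\end{itemize}
Thus $\alpha_h$ and $\beta_h$ are independent random geodesics. On the first leg of $R_h$, move row $i+2$ along $\alpha_h$. On the second leg, move row $i+1$ along $\beta_h$, and then move the remaining rows to their values in $g_h$ by any fixed rule. Every $X\in R_h$ has $X_{i+1}\in\beta_h$ and $X_{i+2}\in\alpha_h$. On the first leg $(X_i,X_{i+1})=\lambda(A,a)$, and on the second leg $X_{i+2}=Z_h$.

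Let $\cE_e$ be the event that $W_e$ violates (L2), and let $\cE_{ef}$ be the event that $\dist(W_e,W_f)\leq1$.

\begin{lemma}\label{lem:bad}
For every edge $e$, we have $\Pr[\cE_e]+\sum_{f\neq e}\Pr[\cE_{ef}]\leq\frac18$.
\end{lemma}

\begin{proof}
Put $\ell=d+2$ and $\varepsilon=\ell^5n/K$. Each $\alpha_h$ and $\beta_h$ has at most $\ell$ vertices, and at most $\ell^2n$ vertices lie within distance $1$ of it. At most $\ell^2$ sets of size $d$ are contained in a member of $\beta_h$. There are at most $rdK/2\leq3\ell K$ edges. Since each $\varphi_A$ is injective, a given $(d+1)$-set is the start of $\beta_{h'}$ for at most $d+1$ half-edges $h'$ of each color. So Lemma~\ref{lem:geodesic}(a) gives
\begin{equation}\label{eq:load}
\sum_{h'\text{ of color }i}\Pr[Y\in\beta_{h'}]\leq\ell^2\qquad\text{for every }Y\in\tbinom S{d+1}.
\end{equation}
Below, $h=(A,e)$ is either of the two half-edges of $e$, with assigned pair $(a,i)$, and $h'$ is a half-edge of an edge $f\neq e$. There are four kinds of failure.

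\emph{Terminals.} If $M_e$ is within distance $1$ of a terminal, then two of its first three rows agree. This has probability at most $3/K$. Suppose $X\in R_h$ is adjacent to $T_B$. By~\eqref{eq:balanced}, $X_i\subset B\subset X_{i+1}$ and $X_{i+2}=B$. On the first leg, this means either that $B=A$ and $X=p_h$, which is allowed, or that $A-a+\varphi_A(a)\in\alpha_h$. The latter has probability at most $1/(d(n-d))\leq1/n$. On the second leg, it means that $Z_h$ is contained in a member of $\beta_h$, which has probability at most $\ell^2/K$. Hence
\[
\Pr[\cE_e]\leq\frac2n+\frac{3+2\ell^2}K .
\]

\emph{Midpoints.} If $\dist(M_e,M_f)\leq1$, then the two midpoints agree in two of the first three rows. This has probability at most $3/K^2$. If $M_f$ is adjacent to a vertex of $R_h$, then its row $i+2$ lies on $\alpha_h$ and its row $i+1$ is contained in a member of $\beta_h$. This has probability at most $\ell^3/K^2$, and the same bound holds for $M_e$ and $R_{h'}$. Summed over $f$, these failures contribute at most $3\ell K(3+4\ell^3)/K^2\leq15\ell^4/K$.

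\emph{Two first legs.} We may assume that $h'=(A',f)$ has color $i$, with assigned pair $(a',i)$. Then $\lambda(A',a')\neq\lambda(A,a)$. If the first legs come within distance $1$, these two values must be adjacent and $\alpha_h$ must meet $\alpha_{h'}$. By the Exchange Lemma, the first condition leaves at most $8$ choices of $h'$, all with $A'\neq A$. Apply Lemma~\ref{lem:geodesic}(b) to the event $A'\in\alpha_h$, and, given $\alpha_h$, to the events $Y\in\alpha_{h'}$ for $Y\in\alpha_h\setminus\{A'\}$. This gives
\[
\Pr[\alpha_h\cap\alpha_{h'}\neq\emptyset]\leq\frac{d+2}{d(n-d)}\leq\frac4n .
\]
The two choices of $h$ together contribute at most $64/n$.

\emph{At least one second leg.} Again let $h'$ have color $i$, and suppose that the second leg of $R_h$ comes within distance $1$ of $R_{h'}$. Consider rows $i+1$ and $i+2$. Either $Z_h\in\alpha_{h'}$ and $\dist(\beta_h,\beta_{h'})\leq1$, or $Z_h$ is within distance $1$ of $\alpha_{h'}$ and $\beta_h$ meets $\beta_{h'}$. Since $Z_h,\alpha_{h'},\beta_h,\beta_{h'}$ are mutually independent, the probability is at most
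\[
\frac\ell K\Pr[\dist(\beta_h,\beta_{h'})\leq1]+\frac{\ell^2n}K\Pr[\beta_h\cap\beta_{h'}\neq\emptyset].
\]
Conditioning on $\beta_h$ and using~\eqref{eq:load}, we bound the sum of this expression over $h'$ by
\[
\frac\ell K\cdot\ell^2n\cdot\ell^2+\frac{\ell^2n}K\cdot\ell\cdot\ell^2=2\varepsilon .
\]
The same expression bounds the probability that the second leg of $R_{h'}$ comes within distance $1$ of $R_h$. With the two choices of $h$, the contribution is at most $8\varepsilon$.

The four contributions add up to at most $66/n+9\varepsilon$. If $d=2$, then $\varepsilon=2048/(n-1)$. If $3\leq d\leq7$, then $\varepsilon\leq9^5n/\binom n3$. If $8\leq d\leq n/2$, then $\varepsilon\leq n^6/\binom n8\leq8^8/n^2$. For $n\geq10^6$ each of these is less than $1/400$, and the lemma follows.
\end{proof}

We use the Local Lemma in the following form. It is obtained from the general version~\cite[Lemma~5.1.1]{AS} by giving each event twice its probability as weight.

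\begin{theorem}[Lovász Local Lemma]
Consider finitely many events, each of probability less than $1/2$. Suppose that each event is mutually independent of all the others outside some set of events whose probabilities sum to at most $1/4$. Then with positive probability none of the events occurs.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}(b)]
Each event $\cE_e$ or $\cE_{ef}$ is determined by the choices for at most two edges, and it is mutually independent of the events that involve neither of them. By Lemma~\ref{lem:bad}, the probabilities of the remaining events sum to at most $1/4$. So some outcome satisfies (L1) and (L2), and the Linking Lemma applies.
\end{proof}

Adding the easy case $m=1$, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a $d$-dimensional singleton SPG on $n>d$ symbols with maximum degree $\Delta$, and let $m=\min\{d,n-d\}$. Suppose that
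\[
r\geq6,\qquad\text{or}\qquad r\geq3\text{ and }n\geq10^6,\qquad\text{or}\qquad r\geq2\text{ and }m=1 .
\]
Then $G$ has an $r$-fold lift if and only if $\Delta\leq rm$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. For sufficiency we may assume $d\leq n-d$ by complementation, and Lemma~\ref{lem:sufficient} covers $d\geq2$.

Let $d=1$, so that the vertices of $G$ are single symbols. At each vertex, number the incident edges by distinct elements of $[r]$. If the edge $ab$ has number $i$ at $a$ and number $j$ at $b$, exchange the elements of $\{a\}\times[r]$ one at a time for those of $\{b\}\times[r]$, removing $(a,i)$ first and inserting $(b,j)$ last. This is a shortest path, hence induced. Its sets are disjoint from all other terminals and from the sets on edges disjoint from $ab$, so they have distance $r\geq2$ from those. Interior sets on two edges $ab$ and $ac$ intersect only inside $\{a\}\times[r]$, and between them they miss two different elements of it. So they are not adjacent either.
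\end{proof}

In particular, let $m\geq2$ and $2\leq\Delta<\binom nd$, and suppose that $n\geq10^6$ or $\Delta>5m$. Then the least multiplier that works for all singleton SPGs with parameters $n,d$ and maximum degree at most $\Delta$ is exactly
\[
\max\bigl\{3,\lceil\Delta/m\rceil\bigr\}.
\]
The lower bound comes from Lemma~\ref{lem:necessary}, using the path given there and a star with $\Delta$ leaves.

\section{An additive construction}

Any lift with $r\geq2$ at least doubles the number of symbols. If we ask only that the new branch vertices restrict to the old sets, a variant of the front-and-back construction is much cheaper. A short tag can take the place of the back, because it only has to distinguish edges whose routes come close to each other.

\begin{theorem}\label{thm:additive}
Let $G=(\cA,E)$ be a $d$-dimensional singleton SPG on a set $S$ of $n>d$ symbols, with maximum degree $\Delta$. Put
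\[
d_0=\max\{d,\Delta\},\qquad n_0=d_0+\max\{n-d,\Delta\},\qquad k=\lceil9\log_2n_0\rceil+5 .
\]
There is a $(d_0+2k)$-dimensional singleton SPG $G'$ on a set $S'\supseteq S$ of $n_0+4k$ symbols such that
\begin{enumerate}
\item $G'$ is a subdivision of $G$;
\item the vertex $T_A$ corresponding to $A\in\cA$ satisfies $T_A\cap S=A$;
\item $G'$ satisfies strong adjacency and end-point count.
\end{enumerate}
\end{theorem}

\begin{proof}
Add $n_0-n$ new symbols, and put the same $d_0-d$ of them into every set. We may thus assume $n=n_0$, $d=d_0$ and $\Delta\leq\min\{d,n-d\}$. For each half-edge $h=(A,e)$ we can then choose a neighbor $U_h$ of $A$ in $J(n,d)$, so that the neighbors chosen at the same $A$ have pairwise distance $2$.

Independently for each edge $e$, choose a uniformly random $d$-set and uniformly random shortest paths to it from both ends of $e$. Let $\Gamma_e$ be the union of these paths, so $|\Gamma_e|\leq2n$. By Lemma~\ref{lem:geodesic}(a), a given $d$-set lies in at most $\Delta(d+1)\leq n^2$ of the $\Gamma_e$ in expectation. A sum of independent indicators with mean $\mu$ is at least $q$ with probability at most $2^{-q}$ whenever $q\geq6\mu$~\cite[Theorem~4.4]{MU}. By a union bound over at most $2^n$ sets, we can fix the $\Gamma_e$ so that every $d$-set lies in fewer than $6n^2$ of them.

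Say that edges $e\neq f$ \emph{conflict} if $\dist(\Gamma_e,\Gamma_f)\leq3$. A ball of radius $3$ in $J(n,d)$ has at most $n^6$ vertices, so each edge conflicts with fewer than $12n^9$ others.

The graph $J(2k,k)$ has an independent set $I$ of size $2^{k-1}\geq16n^9$: split the symbols into $k$ ordered pairs and take one symbol from each, using the first symbol an even number of times. Fix $O\in I$. Greedy coloring gives maps $s\colon\cA\to I\setminus\{O\}$ and $t\colon E\to I\setminus\{O\}$ such that $s$ distinguishes distinct sets at distance at most $3$, and $t$ distinguishes conflicting edges.

We work in $J(n,d)\cprod J(2k,k)\cprod J(2k,k)$, an induced subgraph of $J(n+4k,d+2k)$. The terminals and ports are
\[
T_A=(A,s(A),O),\qquad p_h=(U_h,s(A),O)\quad\text{for }h=(A,e).
\]
By the choice of $s$, the terminals have pairwise distance at least $2$. The same holds for the pairs $(U_h,s(A))$ of different half-edges. For half-edges at the same vertex, this is the choice of the $U_h$. For half-edges $h,h'$ at $A\neq A'$, the inequality $\dist(U_h,U_{h'})\leq1$ implies $\dist(A,A')\leq3$ and hence $s(A)\neq s(A')$.

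Starting from $p_h$, let the first leg move the third coordinate from $O$ to $t(e)$, and let the second leg then move the second coordinate from $s(A)$ to $O$. By the Detour Lemma, both moves can be made with no interior value in $I$. Let $W_e$ consist of the legs of the two half-edges $h,\bar h$ of $e$, together with
\[
\bigl(\Gamma_e\cup\{U_h,U_{\bar h}\}\bigr)\times\{O\}\times\{t(e)\}.
\]
This set is connected. All its vertices outside the first legs have third coordinate $t(e)$.

For (L1), suppose that $X\in W_e$ and $Y\in W_f$ have distance at most $1$, where $e\neq f$. Their first coordinates show that $e$ and $f$ conflict, so $\dist(t(e),t(f))\geq2$. Hence one of them, say $X$, lies on the first leg of a half-edge $h=(A,e)$. The first two coordinates of $Y$ cannot then be $(U_{h'},s(A'))$ for a half-edge $h'=(A',f)$. So the second coordinate of $Y$ is not in $I\setminus\{O\}$, and its third coordinate is $t(f)$. But the second coordinate of $X$ is $s(A)$, and its third is $O$, $t(e)$, or outside $I$. Thus $X$ and $Y$ differ in two coordinates, a contradiction.

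For (L2), let $X\in W_e$ be within distance $1$ of $T_B$. Since $\dist(t(e),O)\geq2$, it lies on a first leg, say $X=(U_h,s(A),w)$. Then $\dist(A,B)\leq2$ and $s(A)=s(B)$, so $B=A$. As $U_h\neq A$, we get $w=O$ and $X=p_h$. The Linking Lemma completes the proof.
\end{proof}

For triangle-free $G$, these parameters are optimal up to the additive term $O(\log n_0)$. Indeed, suppose that $G'$ has the three listed properties, with dimension $D$ and $N$ symbols. The second property gives $D\geq d$ and $N-D\geq n-d$. As $G'$ is triangle-free, the argument of Lemma~\ref{lem:necessary} gives $D\geq\Delta$ and $N-D\geq\Delta$.

A logarithmic term is also needed in general. If $n=2d$ and $G$ is a path through all $d$-sets, then end-point count gives $d\binom{2d}d\leq2\binom N{D-1}\leq2^{N+1}$. Since $\binom{2d}d\geq4^d/(2\sqrt d)$, it follows that $N\geq n+\frac12\log_2d-2$.

\section{Discussion}

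For $r\geq3$, Theorem~\ref{thm:main} leaves finitely many triples $(n,d,r)$ undecided, namely those with $r\in\{3,4,5\}$, $m\geq2$ and $n<10^6$. We have not optimized the threshold, and we do not know whether the criterion $\Delta\leq rm$ has any exception in this range. For $r=2$, Lemma~\ref{lem:necessary} shows that the criterion fails whenever $m\geq2$.

The construction of~\cite{Hae} replaces each edge by a shortest path of the Johnson graph, although the theorem stated there does not ask for this. Our paths need not be shortest, and this cannot be avoided. If $G$ is a star whose sets share $d-1$ symbols, then every shortest path from the center to a leaf starts by removing one of the $r$ copies of the remaining symbol, which forces $r\geq\Delta$.

Finally, Hähnle raised the problem of making his construction preserve dimension reduction when $G$ has cycles. This cannot be done with lifts, even for the graph of a triangle. A related obstruction led Bogart and Kim~\cite[Section~3.4]{BK} to delete some of their doubled sets.

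\begin{proposition}
The triangle on the sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ satisfies dimension reduction, but none of its $r$-fold lifts with $r\geq2$ does.
\end{proposition}

\begin{proof}
A complete graph satisfies dimension reduction. A lift of the triangle is a cycle through terminals $T_{12},T_{13},T_{23}$; suppose it satisfies dimension reduction. The set $\{3\}\times[r]$ is contained in $T_{13}$ and $T_{23}$ but not in $T_{12}$. It is therefore contained in every set on the subdivided edge from $T_{13}$ to $T_{23}$. Let $Y$ be an interior vertex of this edge. Its other $r$ elements form neither $\{1\}\times[r]$ nor $\{2\}\times[r]$, so $Y$ contains a pair $F=\{(1,i),(2,j)\}$. Now $F$ lies in $Y$ and in $T_{12}$, but in neither of the vertices $T_{13},T_{23}$ that separate them. This is a contradiction.
\end{proof}

A general transformation that preserves dimension reduction must therefore give up some part of the definition of a lift. It would be interesting to know whether one exists whose cost is additive, as in Theorem~\ref{thm:additive}.

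\end{document}
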